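# TOWARD A SHORTER PROOF OF DIAGONAL CONCENTRATION: A RANK-ONE PERSPECTIVE ON GAUSS–NEWTON CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem compares Kronecker-factored Gauss–Newton curvature of dimension $d$ and rank $r$ in two bases. In a suitable gradient SVD basis, its diagonal concentration is at least $\sqrt{(d+2)/(3r)}$ times the average over random bases. We give a simpler proof of the full statement by writing the curvature as a positive combination of outer products of per-class gradients. This one identity handles both bases: (i) the triangle inequality reduces the random basis to a single random vector, and (ii) the gradient vanishes wherever the diagonal curvature does, which locates the SVD basis. The proof needs no matrix square root, pseudoinverse, range lemma or fourth-moment tensor. It also yields the optimal constant in every dimension.

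## 1 INTRODUCTION

Matrix optimizers such as Muon (Jordan et al., 2024) rescale their updates in a basis of singular vectors. Anonymous (2027), henceforth the *source paper*, proposes that this helps because the Gauss–Newton (GN) matrix $H$ is closer to diagonal in that basis. We take its Theorem 2, which formalizes this claim, as its main theorem. For $H=A\otimes B$, the theorem provides a full SVD $G=U\Sigma V^\top$ of the gradient with

$$
\frac{\rho_{\rm diag}(H^{V\otimes U})}{\mathbb E_Q\,\rho_{\rm diag}(H^Q)}\ \ge\ \sqrt{\frac{d+2}{3\operatorname{rank}H}}. \tag{1}
$$

Here $Q$ is a uniformly random orthogonal basis, and $\rho_{\rm diag}$ is the relative Frobenius norm of the diagonal.

The original proof develops separate tools for the numerator and the denominator. This note rests on one idea:

> Both sides of the comparison can be read off from the decomposition of $H$ into rank-one terms, one for each sample and class.

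The idea leads to the following results.

1. **A short proof at full strength.** We prove (1) from the definitions, under the original hypotheses and without any result of the source paper.
2. **The optimal constant.** The same proof gives a slightly stronger bound, whose constant cannot be improved. In particular, no smaller absolute constant can replace 3 in (1).
3. **A version without Kronecker structure.** The argument applies to any nonzero GN block once its rank is replaced by a product of two dimensions.

We also give a brief proof of the source paper's companion bound on model descent (its Theorem 3).

## 2 RELATED WORK

**The original proof.** The only earlier proof of (1) known to us is in Appendices E.1 and E.3 of the source paper. We keep its plan of comparing both diagonals with $\operatorname{tr}H$, its choice of basis, and its use of Cauchy–Schwarz on a sparse diagonal. The work needed to carry out that plan changes as shown in Table 1.

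Table 1: Ingredients of the two proofs.

| Task | Source paper | This note |
|---|---|---|
| Relate gradient to curvature | Kernel of the softmax Hessian, its square root and pseudoinverse, a stacked factorization, and a range identity | A vanishing sum of squares has vanishing terms |
| Construct the SVD | Factor $G=BZA$, complete a compact SVD in three blocks on each side, and check which basis vectors $H$ annihilates | Take the SVD of a corner of $G$ |
| Bound the random diagonal | Contract the spherical fourth-moment tensor against two copies of $H$, then bound the Frobenius norm by the trace | The triangle inequality and one scalar moment |

The tensor calculation gives an exact second moment, which carries more information when the spectrum of $H$ is flat. Statement (1) does not need that information.

**Outer-product forms of curvature.** The decomposition we use is the known equality of the GN and Fisher matrices for cross-entropy (Pascanu & Bengio, 2014; Martens, 2020, Section 9.2). Dangel et al. (2023) use outer-product forms to compute GN spectra. The source paper records the Fisher identity in its Appendix A.1 as a way to compute diagonals numerically. Here the identity drives the proof.

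**Rank-one extremal cases.** Reduction to rank one by convexity is a standard device. Rank-one worst cases are familiar from randomized trace estimation (Hallman, 2024; Epperly et al., 2026, Section 15.1.4). Computing spherical moments through a Gaussian vector is also classical (Folland, 2001). We apply these devices to the norm of the whole diagonal.

## 3 A RANK-ONE PERSPECTIVE ON CURVATURE

### 3.1 PRELIMINARIES

**Notation.** Fix a parameter block $W\in\mathbb R^{m\times n}$, and let $w=\operatorname{vec}(W)\in\mathbb R^d$ stack its columns, so that $d=mn$. Sample $i\in\{1,\dots,N\}$ has logits $f_w(x_i)\in\mathbb R^C$, label $y_i\in\{1,\dots,C\}$ and Jacobian $J_i=\nabla_wf_w(x_i)\in\mathbb R^{d\times C}$. Its softmax probability vector $p_i$ has entries $p_{ic}>0$. The average cross-entropy loss has gradient and GN matrix

$$
g=\operatorname{vec}(G)=\frac1N\sum_iJ_i(p_i-e_{y_i}),\qquad
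H=\frac1N\sum_iJ_i\big(\operatorname{Diag}(p_i)-p_ip_i^\top\big)J_i^\top .
$$

**Diagonal concentration.** For a square matrix $K$ and an orthogonal matrix $Q$, put

$$
K^Q=Q^\top KQ,\qquad \delta(K)=\Big(\sum_jK_{jj}^2\Big)^{1/2},\qquad \rho_{\rm diag}(K)=\frac{\delta(K)}{\|K\|_F}\quad(K\ne0).
$$

Since $\|H^Q\|_F=\|H\|_F$, we may replace $\rho_{\rm diag}$ by $\delta$ in (1). If $H\neq0$, then $\delta(H^Q)>0$ because $\operatorname{tr}H^Q=\operatorname{tr}H>0$.

### 3.2 CURVATURE AND GRADIENT FROM THE SAME VECTORS

Let $g_{ic}=J_i(p_i-e_c)$ be the gradient that sample $i$ would have under label $c$. If $c$ is drawn from $p_i$, the vector $e_c$ has mean $p_i$ and covariance $\operatorname{Diag}(p_i)-p_ip_i^\top$. Hence

$$
H=\frac1N\sum_{i,c}p_{ic}\,g_{ic}g_{ic}^\top,\qquad g=\frac1N\sum_ig_{iy_i}. \tag{2}
$$

Each rank-one term contributes to a random diagonal through the constant

$$
c_d=\mathbb E\,\delta(qq^\top)=\mathbb E\Big[\Big(\sum_jq_j^4\Big)^{1/2}\Big],
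$$

where $q$ is uniform on the unit sphere of $\mathbb R^d$.

## 4 THEORETICAL OBSERVATIONS

### 4.1 RANK-ONE TERMS CONTROL BOTH BASES

**Theorem 1** (Gradient SVD basis versus a random basis)**.** Suppose that $H=A\otimes B\ne0$ for positive semidefinite $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$. Let $r=\operatorname{rank}H$, and let $Q$ be Haar distributed on $\mathcal O(d)$. Then some full SVD $G=U\Sigma V^\top$ satisfies

$$
\frac{\rho_{\rm diag}(H^{V\otimes U})}{\mathbb E_Q\,\rho_{\rm diag}(H^Q)}\ \ge\ \frac1{c_d\sqrt r}\ \ge\ \sqrt{\frac{d+2}{3r}}.
$$

The proof, in Appendix A.1, derives from (2) the chain

$$
\frac{\mathbb E_Q\,\delta(H^Q)}{c_d}\ \le\ \operatorname{tr}H\ \le\ \sqrt r\;\delta(H^{V\otimes U}).
$$

Both inequalities can be nearly tight at once.

**Proposition 1** (Optimality)**.** Fix $m,n$ and $1\le k\le\min(m,n)$. There are instances of Theorem 1 with $r=k^2$ in which the ratio, for every full SVD of $G$, is arbitrarily close to $1/(c_d\sqrt r)$. Moreover, $(d+2)c_d^2\to3$ as $d\to\infty$.

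**Observation 1:** Treating the rank-one terms separately loses nothing in the worst case.

### 4.2 EXTENSIONS: GENERAL BLOCKS AND MODEL DESCENT

**Blocks without Kronecker structure.** Write $g_{ic}=\operatorname{vec}(G_{ic})$. The Kronecker hypothesis serves only to place all the matrices $G_{ic}$ in a common corner. In general, let $a$ be the dimension spanned by all their rows, and $b$ the dimension spanned by all their columns.

**Corollary 1.** For any GN block $H\ne0$, the conclusion of Theorem 1 holds with $ab$ in place of $r$.

**Descent in the GN model.** Now let $Q$ be any orthogonal matrix and $D$ a positive definite diagonal matrix. With $\varphi(s)=g^\top s+\frac12s^\top Hs$, define

$$
\Delta_{\rm GN}=-\min_s\varphi(s),\qquad \Delta_{Q,D}=-\min_{\eta\ge0}\varphi(-\eta QDQ^\top g).
$$

The next statement is Theorem 3 of the source paper. It follows from the textbook eigenvector analysis of descent on a quadratic (see Nocedal & Wright, 2006).

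**Theorem 2** (Model descent)**.** If $H\succ0$ and $g\ne0$, then

$$
\begin{aligned}
1-\frac{\Delta_{Q,D}}{\Delta_{\rm GN}}
&\le\inf_{\tau>0}\Big[\sum_j(\tau D_{jj}H^Q_{jj}-1)^2+\tau^2\sum_{j\ne k}D_{jj}D_{kk}(H^Q_{jk})^2\Big]\\
&\le\inf_{\tau>0}\Big[\sum_j(\tau D_{jj}H^Q_{jj}-1)^2+\tau^2\|D\|_2^2\|H\|_F^2\big(1-\rho_{\rm diag}(H^Q)^2\big)\Big].
\end{aligned}
$$

## 5 CONCLUSION

The advantage of a gradient SVD basis over a random basis follows from the Fisher identity, the triangle inequality and Cauchy–Schwarz. The resulting constant is optimal, so a uniformly stronger guarantee would need information beyond dimension and rank. Like the original theorem, the result concerns a suitable completion of the SVD and makes no comparison with the ambient basis.

## A PROOFS OF MAIN-TEXT RESULTS

### A.1 PROOF OF THEOREM 1

**Step 1: The random basis.** For a fixed vector $h$, the vector $Q^\top h$ is distributed as $\|h\|q$, so $\mathbb E\,\delta(Q^\top hh^\top Q)=c_d\|h\|^2$. The triangle inequality for $\delta$, applied to (2), gives

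$$
\mathbb E\,\delta(H^Q)\le\frac{c_d}N\sum_{i,c}p_{ic}\|g_{ic}\|^2=c_d\operatorname{tr}H. \tag{3}
$$

**Step 2: The SVD basis.** Passing to an orthogonal basis $V\otimes U$ replaces $G,A,B$ by $U^\top GV$, $V^\top AV$, $U^\top BU$, and preserves the form of (2). First rotate so that $A$ and $B$ vanish outside their leading blocks of sizes $a=\operatorname{rank}A$ and $b=\operatorname{rank}B$.

The diagonal entry of $H$ belonging to position $(j,k)$ of $W$ is then $B_{jj}A_{kk}$, which is zero outside the leading $b\times a$ corner. By (2), this entry is a positive combination of the squared $(j,k)$ coordinates of all the $g_{ic}$. Thus every $g_{ic}$, and hence $G$, vanishes outside the corner.

Next rotate the first $b$ rows and the first $a$ columns by a full SVD of that corner of $G$. The composite rotations $U,V$ give a full SVD of the original gradient, and $A,B$ still vanish outside their leading blocks. So $H^{V\otimes U}$ has at most $ab=r$ nonzero diagonal entries. They sum to $\operatorname{tr}H$, and Cauchy–Schwarz gives

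$$
\operatorname{tr}H\le\sqrt r\;\delta(H^{V\otimes U}). \tag{4}
$$

Together, (3) and (4) prove the first inequality of the theorem.

**Step 3: The constant.** Write a standard Gaussian vector in $\mathbb R^d$ as $z=\|z\|q$, with $q$ uniform and independent of $\|z\|$. Since $\mathbb E\|z\|^4=3d+d(d-1)$, we have $3=\mathbb Ez_1^4=d(d+2)\,\mathbb Eq_1^4$. By Jensen's inequality, $c_d^2\le d\,\mathbb Eq_1^4=3/(d+2)$. ∎

### A.2 PROOF OF PROPOSITION 1

**Step 1: Construct an instance.** For $\varepsilon>0$, let $A$ and $B$ both have leading $k\times k$ block $\mathbf 1\mathbf 1^\top+\varepsilon I_k$ and zeros elsewhere. Then $K=A\otimes B$ has rank $k^2$, and its range consists of the vectorized matrices supported in the $k\times k$ corner.

Let $G_0\in\mathbb R^{m\times n}$ have leading block $t\operatorname{Diag}(k,k-1,\dots,1)$ and zeros elsewhere. The vector $g_0=\operatorname{vec}(G_0)$ lies in the range of $K$, so $K-g_0g_0^\top\succeq0$ for small $t>0$. Write this difference as a finite sum $2\sum_jv_jv_j^\top$.

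Consider the two-class model $f_w(x)=(w^\top x,0)$ at $w=0$. An input $x$ has gradient $-x/2$ under label 1 and $x/2$ under label 2. Use the input $g_0$ once with label 2, and each $v_j$ once with each label. By (2),

$$
H=\frac K{4N},\qquad G=\frac{G_0}{2N}.
$$

**Step 2: Evaluate the ratio.** The nonzero singular values of $G$ are distinct. In every full SVD, the associated singular vectors are therefore $\pm e_1,\dots,\pm e_k$, and the remaining columns of $U$ and $V$ lie in $\ker B$ and $\ker A$. Thus the diagonal of $K^{V\otimes U}$ has $k^2$ entries equal to $(1+\varepsilon)^2$ and is otherwise zero. The ratio in Theorem 1 equals

$$
\frac{k(1+\varepsilon)^2}{\mathbb E\,\delta(K^Q)}.
$$

As $\varepsilon\to0$, the matrix $K$ tends to a rank-one positive semidefinite matrix of trace $k^2$. The denominator is 1-Lipschitz in $K$ for the Frobenius norm, so it tends to $c_dk^2$. The ratio therefore tends to $1/(c_dk)$.

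**Step 3: Let the dimension grow.** For independent standard Gaussians $z_1,z_2,\dots$,

$$
\sqrt d\,c_d=\mathbb E\left[\frac{\big(d^{-1}\sum_{j\le d}z_j^4\big)^{1/2}}{d^{-1}\sum_{j\le d}z_j^2}\right].
$$

The fraction tends to $\sqrt3$ almost surely by the strong law of large numbers. Fatou's lemma gives $\liminf\sqrt d\,c_d\ge\sqrt3$. Combined with $c_d^2\le3/(d+2)$, this proves the limit. ∎

### A.3 PROOF OF COROLLARY 1

Steps 1 and 3 of Appendix A.1 do not use the Kronecker hypothesis. For Step 2, rotate the common column and row spans onto the first $b$ and $a$ coordinates. Every $G_{ic}$, and hence $G$, is then supported in the $b\times a$ corner. This remains true after rotating by a full SVD of that corner of $G$. By (2), at most $ab$ diagonal entries of $H^{V\otimes U}$ are nonzero, so (4) holds with $ab$ in place of $r$. ∎

### A.4 PROOF OF THEOREM 2

Diagonalize $M=D^{1/2}H^QD^{1/2}$ as $R\operatorname{Diag}(\mu)R^\top$, with $R$ orthogonal and all $\mu_j>0$. Put $T=QD^{1/2}R$ and $\beta=T^\top g$. Then

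$$
\varphi(Tu)=\sum_j\Big(\beta_ju_j+\tfrac12\mu_ju_j^2\Big),\qquad \Delta_{\rm GN}=\sum_j\frac{\beta_j^2}{2\mu_j}>0.
$$

The step $-\tau QDQ^\top g$ corresponds to $u=-\tau\beta$. For every $\tau>0$, it follows that

$$
\Delta_{\rm GN}-\Delta_{Q,D}\le\sum_j(\tau\mu_j-1)^2\frac{\beta_j^2}{2\mu_j}\le\Delta_{\rm GN}\sum_j(\tau\mu_j-1)^2=\Delta_{\rm GN}\|\tau M-I\|_F^2 .
$$

Expanding the last norm entry by entry gives the first bound. The second follows from $D_{jj}D_{kk}\le\|D\|_2^2$ and $\sum_{j\ne k}(H^Q_{jk})^2=\|H\|_F^2\big(1-\rho_{\rm diag}(H^Q)^2\big)$. ∎
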